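# A Short NP-Hardness Proof for Soft-Cascade Response-Time Minimization

Claude

*Autonomous unpublished manuscript*

**Keywords:** Computational Complexity, Soft-Cascade, Threshold Selection, Independent Set.

**Abstract:** A soft-cascade detector discards a sample as soon as its running score falls below a threshold. Barbosa-Anda, Briand, Lerasle and Mekonnen studied how to choose the thresholds so as to minimize the mean response time while keeping a prescribed number of positive samples. Their main theorem states that this problem is NP-hard when the responses of the weak classifiers are arbitrary binary input data. We give a shorter proof, by reduction from Independent Set. Vertices become positive samples, edges become negative samples, and an edge survives the cascade whenever both of its ends do. The proof uses only unit weights and unit costs and lists every sample explicitly, so it gives NP-hardness in the strong sense.

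## 1 INTRODUCTION

An object detector examines a very large number of image windows, most of which show only background. Cascades save time by abandoning such windows after a few tests (Viola and Jones, 2004). In a *soft-cascade*, a window may be abandoned after any weak classifier (Bourdev and Brandt, 2005; Zhang and Viola, 2008), so the speed of a trained detector is governed by its rejection thresholds.

Barbosa-Anda et al. (2016) formalized the choice of these thresholds as a mean response-time minimization problem, called MSCRMP. They gave a reduction from Subset Sum for its NP-hardness (their Theorem 3.1) and proposed two integer programs. A local search for long cascades followed (Barbosa-Anda et al., 2018). We know of no other hardness proof for MSCRMP. Hardness results based on Min-Sum Set Cover exist for related problems (Streeter, 2018; Wang et al., 2018; Shankar et al., 2026), but they exploit the freedom to select or reorder the classifiers, which MSCRMP does not offer.

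Our proof combines two existing ideas. The first comes from (Barbosa-Anda et al., 2016): over a pair of levels, chosen samples fall one point behind the others and then catch up, and the costs are arranged so that the objective counts the samples kept. The second comes from the Maximum Box problem, which asks for a box containing many positive points and no negative one. Eckstein et al. (2002) proved it NP-hard and, as we recall their reduction, they represent vertices by positive points and edges by negative points. Giannopoulos et al. (2012) likewise use a negative point that lies in a box containing the origin exactly when two given positive points do.

This note makes two contributions: (1) it proves the theorem with no case analysis on the thresholds, by using one identity between scores; and (2) its reduction is polynomial when the samples are listed one by one, whereas the original one needs sample multiplicities written in binary.

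Section 2 recalls how a soft-cascade operates. Section 3 states the problem and gives the whole proof. Section 4 compares the two reductions and treats the restricted instances used in the original one. Section 5 concludes.

## 2 SOFT-CASCADES

A soft-cascade applies $L$ weak classifiers in a fixed order. The classifier at level $l$ has a weight $\alpha_l>0$ and a cost $c_l>0$, and it gives a response $h_{n,l}\in\{0,1\}$ on sample $n$. The *score* of $n$ at level $l$ is

$$S_{n,l}=\alpha_1h_{n,1}+\dots+\alpha_lh_{n,l}.$$

Let $\Theta=(\theta_1,\dots,\theta_L)$ be a vector of real thresholds. Sample $n$ is *rejected* at the first level $l$ where $S_{n,l}<\theta_l$, and it then takes time $c_1+\dots+c_l$. If there is no such level, it *survives* and takes time $c_1+\dots+c_L$.

## 3 MEAN RESPONSE-TIME MINIMIZATION

### 3.1 Problem Statement

An instance of MSCRMP consists of the weights, the costs, an integer $TP$, and $N$ samples, each given by its label (positive or negative) and its $L$ responses. A vector $\Theta$ is *feasible* if at least $TP$ positive samples survive. The goal is to find a feasible $\Theta$ that minimizes the total time $T(\Theta)$ taken by all the samples. This is the same as minimizing the mean time $T(\Theta)/N$, or maximizing the saved time $N\sum_l c_l-T(\Theta)$.

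### 3.2 Problem Complexity

The only outside result we use is the NP-completeness of Independent Set (Garey and Johnson, 1979): given a simple graph $G=(V,E)$ with $V=\{1,\dots,p\}$ and an integer $1\le q\le p$, decide whether $G$ has $q$ pairwise non-adjacent vertices.

**Theorem 3.1.** *MSCRMP is NP-hard, even when all weights and all costs equal 1. In particular, it is NP-hard in the strong sense.*

*Proof.* Given $(G,q)$, take a positive sample $\{v\}$ for each vertex and a negative sample $\{u,v\}$ for each edge, so that $N=p+|E|$. Set $TP=q$, and use $L=2pN$ levels of weight 1 and cost 1. For $i=1,\dots,L/2$, the responses of sample $n$ at levels $2i-1$ and $2i$ are $(0,1)$ if $i\in n$, and $(1,0)$ otherwise. This instance is built in polynomial time, and its scores are

$$S_{n,2i}=i,\qquad S_{n,2i-1}=\begin{cases}i-1&\text{if } i\in n,\\ i&\text{otherwise.}\end{cases}\tag{1}$$

By (1), every edge $\{u,v\}$ satisfies

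$$S_{\{u,v\},l}=\min\big(S_{\{u\},l},\,S_{\{v\},l}\big)\quad\text{for all } l.\tag{2}$$

Hence, whatever the thresholds, *an edge survives whenever both of its ends survive.* We show that $G$ has an independent set of size $q$ if and only if some feasible $\Theta$ has $T(\Theta)<(q+1)L$.

($\Rightarrow$) Let $I$ be such a set. Put $\theta_{2i-1}=i$ for each $i\in V\setminus I$, and set all other thresholds to 0. By (1), the samples contained in $I$ survive, and all others are rejected before level $2p$. Since $I$ contains no edge, the survivors are exactly its $q$ vertices. So $\Theta$ is feasible and $T(\Theta)<qL+2pN=(q+1)L$.

($\Leftarrow$) Each survivor takes time $L$, so at most $q$ samples survive. By feasibility, at least $q$ vertices survive. The survivors are therefore $q$ vertices and no edge. By (2), no two of these vertices are adjacent. $\square$

As an illustration, let $G$ be the path with edges $\{1,2\}$ and $\{2,3\}$, and let $q=2$. Then $N=5$ and $L=30$, and Table 1 shows the first scores. The independent set $\{1,3\}$ gives the single nonzero threshold $\theta_3=2$. It rejects three samples at level 3, so $T=2\cdot30+3\cdot3=69<90$.

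Table 1: Scores at the first six levels. Bold entries mark a sample that has fallen behind.

| Sample | Label | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $\{1\}$ | positive | **0** | 1 | 2 | 2 | 3 | 3 |
| $\{2\}$ | positive | 1 | 1 | **1** | 2 | 3 | 3 |
| $\{3\}$ | positive | 1 | 1 | 2 | 2 | **2** | 3 |
| $\{1,2\}$ | negative | **0** | 1 | **1** | 2 | 3 | 3 |
| $\{2,3\}$ | negative | 1 | 1 | **1** | 2 | **2** | 3 |

## 4 COMPARISON WITH THE SUBSET-SUM REDUCTION

### 4.1 Argument and Encoding

The proof in (Barbosa-Anda et al., 2016) determines what a feasible threshold can do at an even level and at an odd level. It then computes the saving produced by each choice, and recovers a subset from an optimal threshold vector. Identity (2) replaces these steps. It holds independently of $\Theta$, so our converse direction never examines a threshold value.

The two reductions also differ in size. From Subset Sum integers $\sigma_1,\dots,\sigma_R$, the original one creates $\sigma_1+\dots+\sigma_R$ positive samples, a number that can be exponential in the length of the input. It is polynomial if identical samples are stored once with a binary multiplicity. If the samples are listed individually, it is only pseudo-polynomial. Since Subset Sum can be solved in pseudo-polynomial time (Garey and Johnson, 1979), that reduction does not establish hardness for an explicitly listed training set. Theorem 3.1 holds for both encodings, because an explicit list is the case in which all multiplicities equal 1.

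### 4.2 Restricted Instances

The original instances have unit weights, need no negative samples, and use the cost vector $(0,\dots,0,1)$, which relaxes the requirement that costs be positive. Our construction covers this class as well, once the edge samples are repeated. The same repetition gives a gap in the objective. The case $r=1$ below is exact optimization.

**Proposition 4.1.** *Fix an integer $r\ge1$. It is NP-hard to find a feasible $\Theta$ whose total time is at most $r$ times the minimum. This holds with unit weights and no negative samples, for each of the cost vectors $(1,\dots,1)$ and $(0,\dots,0,1)$.*

*Proof.* In the construction of Theorem 3.1, take $r(q+1)$ copies of each edge sample and label every sample positive. Keep $TP=q$ and $L=2pN$, where $N$ is the new number of samples. Let $C$ be the time taken by a survivor, so that $C=L$ for the first cost vector and $C=1$ for the second.

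If $G$ has an independent set of size $q$, the same thresholds as before keep exactly $q$ samples and reject all others before level $2p$. The rejected samples together take time less than $L$ for the first cost vector, and time 0 for the second. The minimum is thus less than $(q+1)C$.

If $G$ has no such set, every feasible $\Theta$ keeps an edge. Otherwise it would keep at least $q$ vertices, and these would be independent by (2). All copies of that edge survive, so $T(\Theta)\ge r(q+1)C$.

A feasible vector within a factor $r$ of the minimum therefore has total time less than $r(q+1)C$ exactly when $G$ has an independent set of size $q$. $\square$

For $r>1$, this statement concerns the total or mean time. It makes no claim about approximating the saved time.

## 5 CONCLUSION

The NP-hardness of MSCRMP follows from the fact that the scores of one sample can be the levelwise minimum of the scores of two others. Keeping two positive samples can then force the cascade to keep a negative one, and avoiding all such pairs is the Independent Set problem. No large numbers, unequal weights or unequal costs are needed. Like the original theorem, this is a worst-case result over arbitrary binary responses, and it does not address instances restricted to the output of a particular training algorithm.
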